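# Merging Features in High Dimensional Explanations: A Discrepancy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The same input can be explained at many resolutions: tokens or sentences, pixels or objects. Patel, Strobel and Zick argued that a merged feature should receive the sum of the scores of its parts. They used this requirement, for a single merge of two features, to characterize the Banzhaf interaction index. We determine what the requirement costs when features may be merged into any region of a given family.

For every family and every interaction order $k$, the answer is governed by the family's factorization norm $\gamma$, a standard proxy for hereditary discrepancy. Up to logarithmic factors, the smallest possible sensitivity of merged scores to the model is $\gamma^k$. The lower bound holds for every index with the dummy property, including nonlinear ones. For indices that average marginal effects, the smallest possible number of model evaluations is $\gamma^{2k}$, again up to logarithmic factors. A new monotone index attains both bounds. For rectangles in an image with $n$ pixels it needs polylogarithmically many evaluations, whereas the Banzhaf and Shapley indices need nearly $n^k$.

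## 1 Introduction

Explanations of black-box models are often read at a different resolution from the one at which they are computed. A language model consumes tokens, but its users ask about words and clauses. A radiologist asks whether two areas of a scan acted together, and has little use for interactions between pixels. The areas of interest may not even be known in advance. Explanations at different resolutions should therefore agree with one another.

Patel, Strobel and Zick [19] made this demand central to their theory of feature interactions. Their Generalized 2-Efficiency axiom says that interaction scores add up when two features are merged. With three further axioms, it singles out the Banzhaf interaction index (BII). One of their main motivations is that the choice of parser should not distort an explanation. However, the axiom covers only one merge, and two merges are enough to lose the guarantee.

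**Example 1.** A parser splits "wasn't unbearable" as

> | was | n't | un | bearable |

Suppose the model outputs 1 if all four tokens are present, and 0 otherwise. BII gives each token $1/8$, so the two parts of "wasn't" receive $1/4$ in total. Applied to the two words, BII gives "wasn't" $1/2$.

One can force agreement by *defining* the score of a region as a sum over its features. But a direct score for a merged feature is an average marginal effect, so it is bounded, stable and cheap to estimate. A sum of many small scores need not have any of these properties. We ask how much of them the best explanation method can keep.

### 1.1 Our Contributions

Let $\mathcal F$ be the family of regions into which the $n$ features may be merged, and let $\gamma$ be its factorization norm. The *distortion* of an index is the largest factor by which a change in the model can be amplified in a merged score.

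First, we show that the least distortion of an index of order $k$ satisfies
$$
c_k\,(\gamma/\log n)^k\;\le\;\kappa_k(\mathcal F)\;\le\;C_k\,\gamma^k
$$
for every $\mathcal F$ (Theorem 1). The lower bound assumes neither linearity, monotonicity, symmetry nor efficiency. The upper bound comes from an explicit *Gaussian Banzhaf index*. For $k=1$, each end of the range is attained, up to a constant, by a natural family.

Second, among indices that average marginal effects, the optimal number of model evaluations for estimating a merged score is $\widetilde\Theta(\gamma^{2k})$ (Theorem 2). The lower bound allows adaptive, noiseless queries. The upper bound uses one nonadaptive sample that serves all regions.

The following table gives the optimal costs for $k$ disjoint regions (Section 5).

| Regions | Distortion | Evaluations |
|---|---|---|
| Spans of text | $2^k$ | at most $2^k$ |
| Rectangles in an image | $\Omega(\log^k n)$, $O(\log^{2k}n)$ | $O(\log^{4k}n)$ |
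| Convex polygons with at most five sides | $\widetilde\Theta(n^{k/4})$ | $\widetilde\Theta(n^{k/2})$ |
| Connected sets of pixels, or all sets | $\Theta(n^{k/2})$ | $\widetilde\Theta(n^{k})$ |

A symmetric index pays the costs of the last row in all four settings. Thus BII is essentially optimal for unrestricted merging, while for structured inputs the symmetry axiom is very expensive.

### 1.2 Related Work

**Merging in Cooperative Games:** Lehrer [9] characterized the Banzhaf value by merges of two players, and Grabisch and Roubens [6] extended this to interactions. Van den Brink [3] showed that efficiency, neutrality to collusion and the null player property are incompatible. The Owen value [18] is consistent with one partition fixed in advance. We give quantitative bounds for arbitrary families of overlapping regions.

**Group Explanations and Robustness:** The closest work on merged scores is by Lee et al. [8]. They axiomatize the sum of Shapley values as a group value, and estimate it with $\widetilde O(n)$ evaluations under stability assumptions. Lin, Covert and Lee [10] bound the sensitivity of standard attributions, and Wang and Jia [25] optimize a robustness criterion over semivalues. We optimize over all indices, as a function of the regions. Spatially correlated masks appear as a heuristic in RISE [20].

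**Discrepancy and Convex Geometry:** We use the determinant bound of Lovász, Spencer and Vesztergombi [12] and its comparison with the factorization norm by Matoušek, Nikolov and Talwar [14]. Correlating Gaussian noise through a factorization is an idea from differential privacy [16]. Our volume lemma is a variant of Vershynin's theorem on coordinate projections [24], which extends the Sauer–Shelah–Pajor lemma. Our removal of nonlinearity follows Lindenstrauss's averaging method [11].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of features. The order $k\ge1$ is fixed, and $n\ge\max(k,2)$. Constants $c_k,C_k$ and asymptotic notation may depend on $k$. A tilde hides powers of $\log n$.

A *game* is a function $v:2^N\to\mathbb R$. Here $v(T)$ is the model's output when the features outside $T$ are reset to a baseline. We write $\|v\|=\max_T|v(T)|$. We do not require $v(\emptyset)=0$; this normalization would change optimal distortions by at most a factor of two.

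The marginal effect of $S$ at $T\subseteq N\setminus S$ is
$$
m_S(T,v)=\sum_{L\subseteq S}(-1)^{|S|-|L|}v(T\cup L).
$$
An *index of order $k$* assigns a number $I^v(S)$ to each game $v$ and each $k$-set $S$. BII is the mean of $m_S(T,v)$ over uniformly random $T\subseteq N\setminus S$.

Put $\chi_S(T)=(-1)^{|S\setminus T|}$. A game has degree at most $d$ if it is a linear combination of the $\chi_S$ with $|S|\le d$. For $k$-sets $S$ and $S'$, the effect $m_S(T,\chi_{S'})$ is $2^k$ if $S=S'$, and $0$ otherwise.

The *multilinear extension* [17] of $v$ is $V(p)=\mathbb E\,v(T)$, where $T$ contains each $i$ independently with probability $p_i$. Its mixed derivative in the coordinates of $S$ is $\mathbb E\,m_S(T\setminus S,v)$.

A *family of regions* is any $\mathcal F\subseteq2^N$ that contains all singletons. Let $A$ be its incidence matrix, with one row per region. We use three parameters.

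- The *factorization norm* $\gamma=\gamma_2(\mathcal F)$ is the least number for which there are unit vectors $r_i$ and vectors $\ell_B$ with
$$
\langle \ell_B,r_i\rangle=\mathbf 1[i\in B],\qquad \|\ell_B\|_2\le\gamma\qquad(i\in N,\ B\in\mathcal F).\tag{1}
$$
The usual definition allows $\|r_i\|_2\le1$. Adding coordinates shows that this is equivalent.
- The *determinant bound* $D=D(\mathcal F)$ is the maximum of $|\det A'|^{1/R}$ over all $R\ge1$ and all $R\times R$ submatrices $A'$ of $A$.
- The *hereditary discrepancy* is $\operatorname{herdisc}\mathcal F=\max_{U\subseteq N}\min_{\sigma\in\{\pm1\}^U}\max_{B\in\mathcal F}\big|\sum_{i\in B\cap U}\sigma_i\big|$.

By [14, Theorem 3.1 and Section 3],
$$
D\le\gamma\le O(\log n)\,D,\qquad 
\frac{\gamma}{O(\log n)}\le\operatorname{herdisc}\mathcal F\le O\big(\sqrt{\log|\mathcal F|}\big)\,\gamma.\tag{2}
$$
A nearly optimal factorization can be found by semidefinite programming in time polynomial in $n$ and $|\mathcal F|$.

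## 3 Characterization of the Cost of Merging

For regions $\mathbf B=(B_1,\dots,B_k)$, define the *merged score*
$$
I^v(\mathbf B)=\sum_{\substack{i_1\in B_1,\dots,i_k\in B_k\\ i_1,\dots,i_k\text{ distinct}}}I^v(\{i_1,\dots,i_k\}).
$$
For disjoint regions, this is the only score compatible with additivity under merging. Overlaps are also meaningful: $I^v(B,B)$ is twice the total pairwise interaction inside $B$.

We consider three properties of an index.

**Dummy (D):** if $m_S(T,v)=c$ for all $T\subseteq N\setminus S$, then $I^v(S)=c$.

**Averaging (A):** for each $S$ there is a probability distribution $\pi_S$, independent of $v$, such that $I^v(S)=\sum_T\pi_S(T)\,m_S(T,v)$.

**Symmetry (S):** permuting the features permutes the scores in the same way.

Indices satisfying (A) are the probabilistic indices of [26, 5]. They satisfy (D). If every $\pi_S$ has full support, they also satisfy the strict monotonicity axiom of [19]. Examples are BII, the Shapley interaction index [6], and the top orders of the Shapley–Taylor [22] and Faith-Shap [23] indices.

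Define the *distortion* by
$$
\kappa(I,\mathbf B)=\sup_{v\ne w}\frac{|I^v(\mathbf B)-I^w(\mathbf B)|}{\|v-w\|},
\qquad
\kappa(I,\mathcal F)=\max_{\mathbf B\in\mathcal F^k}\kappa(I,\mathbf B).
$$
Let $\kappa_k(\mathcal F)$ be the infimum of $\kappa(I,\mathcal F)$ over all indices satisfying (D). Comparing $\chi_S$ with the zero game shows that $\kappa_k(\mathcal F)\ge2^k$.

### 3.1 The Gaussian Banzhaf Index

Fix a factorization (1), and let $\Phi$ be the standard normal distribution function. Draw $k$ independent standard Gaussian vectors $g_1,\dots,g_k$. Given these, put each feature $i$ in $T$ independently with probability
$$
p_i=\frac1k\sum_{j=1}^k\Phi(\langle r_i,g_j\rangle).
$$
For $S=\{i_1,\dots,i_k\}$, define
$$
I_G^v(S)=(2\sqrt\pi)^k\;\mathbb E\Big[m_S(T\setminus S,v)\prod_{j=1}^k\Phi'(\langle r_{i_j},g_j\rangle)\Big].\tag{3}
$$
The $g_j$ are exchangeable, so the ordering of $S$ is irrelevant. If the $r_i$ are orthonormal, then $T\setminus S$ is uniform and independent of the product in (3). In that case $I_G$ is exactly BII.

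**Lemma 1.** *The index $I_G$ satisfies (A) with full support. For every $\mathbf B\in\mathcal F^k$,*
$$
I_G^v(\mathbf B)=(2\sqrt\pi\,k)^k\;\mathbb E\Big[v(T)\prod_{j=1}^k\langle\ell_{B_j},g_j\rangle\Big].\tag{4}
$$

*Proof.* A standard normal $Z$ has $\mathbb E\,\Phi'(Z)=1/(2\sqrt\pi)$. By independence, the positive weight multiplying $m_S$ in (3) has mean one. This gives (A). The support is full because $0<p_i<1$.

Differentiating $p_i$ with respect to $g_j$ in direction $\ell_{B_j}$ gives
$$
\frac1k\,\mathbf 1[i\in B_j]\,\Phi'(\langle r_i,g_j\rangle),
$$
which does not depend on the other Gaussian vectors. Applying all $k$ directional derivatives to $V(p)$ therefore gives
$$
k^{-k}\sum_{i_1\in B_1,\dots,i_k\in B_k}\ \partial_{i_1}\cdots\partial_{i_k}V(p)\prod_{j}\Phi'(\langle r_{i_j},g_j\rangle).
$$
Terms with a repeated feature vanish because $V$ is multilinear. So the expectation of this expression is $(2\sqrt\pi\,k)^{-k}I_G^v(\mathbf B)$. Gaussian integration by parts in each $g_j$ shows that the same expectation equals $\mathbb E\big[V(p)\prod_j\langle\ell_{B_j},g_j\rangle\big]$. This proves (4). ∎

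### 3.2 Characterization Result

For $U\subseteq N$, let $\mathcal G_U$ be the space of games that depend only on $T\cap U$. On this space, (D) forces $I^v(S)=0$ unless $S\subseteq U$. We first show that nonlinearity does not help.

**Lemma 2.** *Let $I$ satisfy (D), with $\kappa(I,\mathcal F)<\infty$, and let $U\subseteq N$. There is a linear index $L$ on $\mathcal G_U$ such that:*

1. *$L^v(S)=0$ unless $S\subseteq U$;*
2. *$L^{\chi_S}(S)=2^k$ for every $k$-set $S\subseteq U$;*
3. *$|L^v(\mathbf B)|\le\kappa(I,\mathbf B)\|v\|$ for every $\mathbf B\in\mathcal F^k$.*

*Proof.* Write $\kappa=\kappa(I,\mathcal F)$. Since $\mathcal F$ contains the singletons, each map $v\mapsto I^v(S)$ is $\kappa$-Lipschitz. Convolve $I$ on $\mathcal G_U$ with a smooth probability density supported on the ball of radius $\eta$. The result $I_\eta$ is smooth, obeys the same Lipschitz bounds, and differs from $I$ by at most $\kappa\eta$ in each coordinate.

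Let $L_\eta$ be the average of the derivative of $I_\eta$ over the games $\sum_S a_S\chi_S$. Here $S$ ranges over the $k$-subsets of $U$, and the $a_S$ are independent and uniform on $[0,1]$. Then $L_\eta$ satisfies (1) and (3) of the lemma.

On these games, (D) gives $I^v(S)=2^ka_S$. Integrating first over $a_S$, we obtain $|L_\eta^{\chi_S}(S)-2^k|\le2\kappa\eta$. The maps $L_\eta$ are uniformly bounded, and any limit point as $\eta\to0$ has all three properties. ∎

We also need a well-conditioned piece of the incidence matrix. Lemma A2 in the appendix supplies $R$ regions and a set $U$ of features with $R/4\le|U|\le R\le n$ and $D\le\sqrt R$. Their incidence matrix $M$ satisfies
$$
\|My\|_1\ge\frac D{16}\|y\|_1,\qquad \|My\|_2\ge\frac D{256}\|y\|_\infty\qquad(y\in\mathbb R^U).\tag{5}
$$
Let $\mathbf M=M^{\otimes k}$. Its rows are indexed by the $R^k$ tuples of these regions, and its columns by $U^k$. Applying (5) to one tensor factor at a time gives
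$$
\|\mathbf MY\|_1\ge(D/16)^k\|Y\|_1,\qquad \|\mathbf MY\|_2\ge(D/256)^k\|Y\|_\infty.\tag{6}
$$
For the second inequality, fix the desired entry $(i_1,\dots,i_k)$ of $Y$, and use $\|My\|_2\ge(D/256)|y_{i_j}|$ in the $j$-th factor.

**Theorem 1.** *For every family of regions $\mathcal F$,*
$$
\Big(\frac{D}{87\sqrt k}\Big)^k\le\kappa_k(\mathcal F)\le\kappa(I_G,\mathcal F)\le(2\sqrt2\,k\gamma)^k.
$$
*In particular, $c_k(\gamma/\log n)^k\le\kappa_k(\mathcal F)\le C_k\gamma^k$.*

*Proof.* The upper bound follows from (4), independence, and $\mathbb E|\langle\ell_B,g\rangle|\le\gamma\sqrt{2/\pi}$.

For the lower bound, let $I$ satisfy (D) and have finite distortion $\kappa$. If $|U|<k$, then $D<2\sqrt k$, and $\kappa\ge2^k$ suffices. So assume $|U|\ge k$. Let $J\subseteq U^k$ be the set of tuples with distinct entries. Then
$$
|J|\ge|U|^k\,k!/k^k\ge(R/4e)^k.
$$
Take $L$ from Lemma 2. For $\mathbf i\in J$, write
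$$
L^v(\{i_1,\dots,i_k\})=\sum_{T\subseteq U}Y_T(\mathbf i)\,v(T),\tag{7}
$$
and put $Y_T(\mathbf i)=0$ for $\mathbf i\notin J$. Since $\|\chi_S\|=1$, the second property of $L$ gives $\sum_T|Y_T(\mathbf i)|\ge2^k$ for every $\mathbf i\in J$.

For each row $\mathbf B$ of $\mathbf M$, the first property of $L$ gives
$$
L^v(\mathbf B)=\sum_{T\subseteq U}(\mathbf MY_T)(\mathbf B)\,v(T).\tag{8}
$$
By the third property, these coefficients have absolute sum at most $\kappa$. We add over all rows and use (6):
$$
R^k\kappa\ \ge\ \sum_T\|\mathbf MY_T\|_1\ \ge\ (D/16)^k\sum_T\|Y_T\|_1\ \ge\ (D/16)^k\,2^k\,(R/4e)^k.
$$
Hence $\kappa\ge(D/32e)^k$, and $32e<87$. The last assertion follows from (2). ∎

### 3.3 What the Distortion Measures

We now return to the disagreement in Example 1. Let $P$ be a partition of $N$ that has $B_1,\dots,B_k\in\mathcal F$ among its blocks. Let $v_P$ be the reduced game whose features are the blocks of $P$.

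An averaging index applied directly to $v_P$ gives these blocks a score of absolute value at most $2^k\|v\|$. So for any linear $I$, some game with $\|v\|\le1$ makes the direct and summed scores differ by at least $\kappa(I,\mathbf B)-2^k$. Conversely, the Gaussian index controls the disagreement for all partitions at once. Only the part of the model that is not a low-degree polynomial contributes.

**Corollary 1.** *For every such partition and every game,*
$$
\big|I_G^v(\mathbf B)-I_{\mathrm{BII}}^{v_P}(\{B_1,\dots,B_k\})\big|
\le\big((2\sqrt2\,k\gamma)^k+2^k\big)\min_{\deg u\le k+1}\|v-u\|.
$$

*Proof.* By linearity and Theorem 1, it suffices to show that the two scores agree on $u=\sum_{|Q|\le k+1}a_Q\chi_Q$. We have
$$
m_S(T,u)=2^k\Big(a_S+\sum_{i\notin S}a_{S\cup\{i\}}\chi_{\{i\}}(T)\Big).
$$
Negating all the $g_j$ replaces each $p_i$ by $1-p_i$ and preserves the weight in (3). Hence $I_G^u(S)=2^ka_S$.

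In the reduced game, $\chi_Q$ becomes the character of the set of blocks that meet $Q$ in an odd number of features. Since $|Q|\le k+1$, this set is $\{B_1,\dots,B_k\}$ exactly when $Q$ consists of one feature from each $B_j$. Both scores therefore equal $2^k$ times the sum of $a_Q$ over such $Q$. ∎

Many applications also want individual scores to sum to the prediction. This costs little.

**Proposition 1.** *For $k=1$, there is an index satisfying (A) with $\sum_iI^v(\{i\})=v(N)-v(\emptyset)$ and distortion $O(\gamma\sqrt{\log n})$.*

*Proof.* Put $p_i(\theta)=\Phi(\theta+\langle r_i,g\rangle)$, and define
$$
I^v(\{i\})=\mathbb E\int_{\mathbb R}p_i'(\theta)\,\partial_iV(p(\theta))\,d\theta.
$$
Each $p_i'$ is a probability density, which gives (A). The chain rule gives the required sum.

Sample $T_\theta$ from $p(\theta)$. Let $E_\theta=\emptyset$ for $\theta<0$, and $E_\theta=N$ otherwise. Integrating by parts as in Lemma 1,
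$$
I^v(B)=\int_{\mathbb R}\mathbb E\big[(v(T_\theta)-v(E_\theta))\langle\ell_B,g\rangle\big]\,d\theta .
$$
We have $\Pr[T_\theta\ne E_\theta]\le n\Phi(-|\theta|/\sqrt2)\le ne^{-\theta^2/4}$. By Cauchy–Schwarz, the integrand has absolute value at most $2\gamma\|v\|\min(1,\sqrt n\,e^{-\theta^2/8})$. Integrating gives the bound. ∎

## 4 Query Complexity of Merged Explanations

Large distortion does not by itself rule out fast estimation, since a score with few nonzero coefficients can be computed exactly. We show that this loophole saves at most a polylogarithmic factor. The reason is that a small subset of the Boolean cube spans few faces.

Let $q(I,\mathcal F)$ be the least $q\ge1$ with the following property. For each $\mathbf B\in\mathcal F^k$, some randomized adaptive algorithm evaluates $v$ at most $q$ times and, whenever $\|v\|\le1$, returns $I^v(\mathbf B)$ to within $1$ with probability at least $0.9$.

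**Theorem 2.** *Every index satisfying (A) has*
$$
q(I,\mathcal F)\ \ge\ \frac{c_kD^{2k}}{\log^{3k}n}\ \ge\ \frac{c_k'\gamma^{2k}}{\log^{5k}n}.
$$
*Conversely, $q(I_G,\mathcal F)=O(\gamma^{2k})$. For $\|v\|\le1$, a single nonadaptive sample of $O(\gamma^{2k}\varepsilon^{-2}\log(|\mathcal F|/\delta))$ evaluations estimates all merged scores of $I_G$ to within $\varepsilon\in(0,1]$, with probability at least $1-\delta$.*

*Proof.* Formula (4) gives an unbiased estimator that uses one evaluation and has second moment at most $(4\pi k^2\gamma^2)^k$. The distribution of the query does not depend on $\mathbf B$. The upper bounds follow from Chebyshev's inequality, the median of means, and a union bound.

For the lower bound, write $q=q(I,\mathcal F)$ and take $R,U,\mathbf M$ as in (6). We may assume $|U|\ge k$, since otherwise $D<2\sqrt k$. We may also assume $q\le n^k$, since $D\le\sqrt n$. Put
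$$
\Delta=(D/256)^k,\qquad\lambda=(2k\log_2n)^k.
$$

*Weighted faces.* Restrict $I$ to $\mathcal G_U$, and replace each $\pi_S$ by its marginal on subsets of $U\setminus S$. Define $Y_T$ by (7), with $I$ in place of $L$. Give the $k$-dimensional face $\{T\cup Q:Q\subseteq S\}$ of the cube $2^U$ the weight $\pi_S(T)\le1$. Then $|Y_T(\mathbf i)|$ is the weight of the face through $T$ with directions $\{i_1,\dots,i_k\}$. The total weight $W$ satisfies
$$
W=\binom{|U|}k\ge(R/4k)^k,\qquad\sum_T\|Y_T\|_1=2^kk!\,W.
$$

Apply Lemma A3 to each functional (8). It gives a set $H_{\mathbf B}$ of at most $q$ vertices outside which the coefficients have absolute sum at most $24\sqrt q$. Let $H=\bigcup_{\mathbf B}H_{\mathbf B}$, so $|H|\le n^{2k}$. Define
$$
h_T=|\{\mathbf B:T\in H_{\mathbf B}\}|,\qquad e_T=\sum_{\mathbf B:\,T\notin H_{\mathbf B}}|(\mathbf MY_T)(\mathbf B)|.
$$
Then $\sum_Th_T\le qR^k$ and $\sum_Te_T\le24R^k\sqrt q$.

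*Most weight lies inside $H$.* For $T\notin H$, the first inequality of (6) gives $e_T\ge\Delta\|Y_T\|_1$. So the faces with a vertex outside $H$ have total weight at most $24R^k\sqrt q/\Delta$. If this bound exceeds $W/4$, then $q\ge c_k\Delta^2$ and we are done. We may thus assume that the faces contained in $H$ have weight at least $3W/4$.

*Assigning faces to vertices.* A subgraph of the cube with $m$ vertices has average degree at most $\log_2m$ [7]. We can therefore delete the vertices of $H$ one by one, each having at most $2k\log_2n$ remaining neighbors when it is deleted. Assign each face contained in $H$ to its first deleted vertex. A face through a vertex is determined by $k$ of that vertex's neighbors, so each vertex receives at most $\lambda$ faces.

Put $h=4\lambda qR^k/W$, and call $T\in H$ *light* if $h_T\le h$. At most $W/(4\lambda)$ vertices of $H$ are not light, and they receive weight at most $W/4$. The light vertices thus receive weight at least $W/2$, so
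$$
\sum_{T\text{ light}}\|Y_T\|_\infty\ge\frac W{2\lambda}.
$$

*Conclusion.* The entries of $\mathbf M$ are $0$ or $1$, so each entry of $\mathbf MY_T$ has absolute value at most $\|Y_T\|_1$. For light $T$, the second inequality of (6) gives
$$
\Delta\|Y_T\|_\infty\le\|\mathbf MY_T\|_2\le\sqrt h\,\|Y_T\|_1+e_T.
$$
Summing over the light vertices,
$$
\frac{\Delta W}{2\lambda}\le2^kk!\,W\sqrt h+24R^k\sqrt q.
$$
Since $R^k\le(4k)^kW$, this yields $\Delta\le C_k\lambda^{3/2}\sqrt q$. That is the first lower bound, and (2) gives the second. ∎

**Remark 1 (disjoint regions).** Suppose $\mathcal F$ contains $k$ copies of a family $\mathcal F'$ on disjoint sets of features. Then both lower bounds hold, with $D(\mathcal F')$ in place of $D$, even if only tuples of disjoint regions are scored. To see this, apply Lemma A2 to $\mathcal F'$, and let $U_1,\dots,U_k$ be the copies of $U$. Use games on $\bigcup_jU_j$, take $J=U_1\times\dots\times U_k$, and let the $j$-th factor of $\mathbf M$ act on $U_j$. Count only the faces with one direction in each $U_j$. Now $|J|=W\ge(R/4)^k$ and $\sum_T\|Y_T\|_1=2^kW$ in Theorem 2. The proofs are otherwise unchanged.

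## 5 Feature Geometry and BII

For text, there is an index that is exactly independent of the parser. Define
$$
T(S)=\{i\notin S:\text{ an odd number of elements of }S\text{ lie to the right of }i\},
\qquad I^v_{\mathrm{alt}}(S)=m_S(T(S),v).
$$
For $k=1$, this is the familiar left-to-right marginal vector. The index satisfies (A), though not with full support.

**Proposition 2.** *If $P$ partitions $N$ into intervals and $B_1,\dots,B_k$ are distinct blocks, then $I^v_{\mathrm{alt}}(\mathbf B)=I^{v_P}_{\mathrm{alt}}(\{B_1,\dots,B_k\})$.*

*Proof.* Number these blocks from left to right, and let $S$ contain one feature $i_j$ from each. Outside the $k$ blocks, $T(S)$ is a fixed set $T_0$, which is the context chosen by the same rule in $v_P$. Inside $B_j$, it consists of all features before $i_j$ if $k-j$ is even, and all features after $i_j$ otherwise. The sum over each $i_j$ therefore telescopes, leaving
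$$
\sum_{Q\subseteq\{1,\dots,k\}}(-1)^{k-|Q|}\,v\Big(T_0\cup\bigcup_{j\in Q}B_j\Big).
$$
This is the score in $v_P$. ∎

Intervals have $\gamma=\Theta(\log n)$ [14], while Proposition 2 gives $\kappa_1=2$. So the logarithm in Theorem 1 is necessary for $k=1$.

**Corollary 2.** *The table in Section 1.1 holds, where an image is a $\sqrt n\times\sqrt n$ grid. In each of its four settings, every index satisfying (D) and (S) has distortion $\Omega(n^{k/2})$. Every index satisfying (A) and (S) needs $\Omega(n^k/\log^{3k}n)$ evaluations.*

*Proof.* The first row is Proposition 2. For the other rows we use Theorems 1 and 2, applying Remark 1 to $k$ disjoint subsquares with $\Omega(n)$ pixels each.

Rectangles anchored at a corner have $\gamma=\Theta(\log^2n)$ [14]. Every axis-parallel rectangle is a signed sum of four anchored ones. This gives the second row.

A half-plane meets a subsquare in a polygon with at most five sides. Half-planes on a square grid of $m$ points have discrepancy $\Omega(m^{1/4})$ [1, 13]. In the other direction, $t$ polygons with at most five sides divide the plane into $O(t^2)$ cells. Their hereditary discrepancy is therefore $O(n^{1/4}\sqrt{\log n})$, by the dual shatter bound [15]. They cut out polynomially many sets of pixels, so (2) gives $\gamma=\widetilde\Theta(n^{1/4})$.

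For connected regions, take a comb formed by one column and every other row. Adding any set of the remaining pixels keeps it connected. Hence every $0/1$ matrix of some order $\Omega(n)$ occurs as a submatrix. Hadamard matrices give $0/1$ matrices of order $R=2^a-1$ with determinant $\pm(R+1)^{(R+1)/2}2^{-R}$. So $D=\Omega(\sqrt n)$. For any family, orthonormal $r_i$ give a factorization with $\|\ell_B\|_2\le\sqrt n$. Thus BII attains the last row.

Finally, each setting contains $k$ disjoint regions of a common size $s=\Omega(n)$ with $2ks\le n$. Under (S), all $k$-tuples of disjoint $s$-sets have the same distortion and the same query cost. Take $k$ disjoint sets of $2s$ features. In each, the $s$-subsets cut out all subsets of the first $s$ features, so their determinant bound is $\Omega(\sqrt s)$. Remark 1 completes the proof. ∎

## 6 Discussion and Future Work

The cost of keeping explanations consistent across resolutions is a combinatorial property of the regions one wants to explain. If arbitrary regions are allowed, BII has optimal distortion up to a constant, which supports the choice made in [19]. If the regions are structured, giving up symmetry can reduce a polynomial cost to a polylogarithmic one while keeping strict monotonicity.

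Our bounds concern worst-case bounded models, and we have not evaluated the new index empirically. Three questions remain open. The first is the exact power of $\log n$ for rectangles. The second is the right dependence on $k$. The third is whether the query lower bound extends from averaging indices to all linear indices satisfying (D).

## A Useful Technical Results

Write $P_S$ for the projection onto the coordinates in $S$. A nonempty zero-dimensional set has volume one.

**Lemma A1.** *Let $Z\subset\mathbb R^R$ be nonempty, compact and convex, and let $s>0$. Call $S$ full if $P_SZ$ contains a translate of $[0,s]^S$. Then*
$$
\operatorname{vol}Z\le\sum_{S\text{ full}}s^{R-|S|}\operatorname{vol}(P_SZ).
$$

*Proof.* Let $C$ be compact and convex, and let $i$ be one of its coordinates. Let $C'=\{z:z,\ z+se_i\in C\}$, and let $C''$ be the projection of $C$ that deletes coordinate $i$. A nonempty fiber of length $t$ satisfies $t\le\max(t-s,0)+s$. Integrating over fibers gives
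$$
\operatorname{vol}C\le\operatorname{vol}C'+s\operatorname{vol}C''.
$$
Apply this to each coordinate in turn. We obtain $\operatorname{vol}Z\le\sum_Ss^{R-|S|}\operatorname{vol}Z_S$, where $S$ records the coordinates for which the first operation was chosen. Convexity and induction on the steps give $Z_S+[0,s]^S\subseteq P_SZ$. Thus $Z_S$ is empty unless $S$ is full, and $\operatorname{vol}Z_S\le\operatorname{vol}(P_SZ)$. ∎

**Lemma A2.** *Suppose the determinant bound $D$ is attained by an $R\times R$ submatrix of $A$. Then $D\le\sqrt R$, and some set $U$ of at least $R/4$ of its columns forms a matrix $M$ satisfying (5).*

*Proof.* The first assertion is Hadamard's inequality. Divide the submatrix by $D$ to obtain $X$. Then $|\det X|=1$, and by the maximality of $D$, all minors of $X$ have absolute value at most one. Let $X_S$ consist of the columns in $S$.

The body $Z=X^{\mathsf T}[0,1]^R$ has volume one. Its projection $P_SZ$ is a zonotope, whose volume is the sum of the absolute values of the maximal minors of $X_S$ [21]. This volume is at most $2^R$. By Lemma A1 with $s=1/16$, some full set $S$ satisfies
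$$
16^{-(R-|S|)}\operatorname{vol}(P_SZ)\ge2^{-R}.
$$
It follows that $|S|\ge R/2$ and $\operatorname{vol}(P_SZ)\ge2^{-R}$.

The functional $\langle y,\cdot\rangle$ maps $P_SZ$ onto an interval of length $\|X_Sy\|_1$. It maps a cube of side $1/16$ onto an interval of length $\|y\|_1/16$. Since $S$ is full, $\|X_Sy\|_1\ge\|y\|_1/16$. This inequality survives the deletion of columns.

For a set $Q$ of columns, put $G(Q)=\det(X_Q^{\mathsf T}X_Q)^{1/2}$. By Cauchy–Binet, $G(Q)\le2^{R/2}$ for all $Q$. By Cauchy–Binet and Cauchy–Schwarz,
$$
G(S)\ge2^{-R/2}\operatorname{vol}(P_SZ)\ge2^{-3R/2}.
$$
Starting from $S$, repeatedly delete a column whose distance from the span of the others is less than $2^{-8}$. Each deletion multiplies $G$ by more than $2^8$, so there are at most $R/4$ deletions. The remaining set $U$ has at least $R/4$ columns, and $\|X_Uy\|_2\ge2^{-8}|y_i|$ for every $i\in U$. Take $M=DX_U$. ∎

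**Lemma A3.** *Let $w\in\mathbb R^{\mathcal X}$, with $\mathcal X$ finite. Suppose a randomized adaptive algorithm reads at most $q\ge1$ entries of any $v\in\{\pm1\}^{\mathcal X}$, and estimates $\langle w,v\rangle$ to within $1$ with probability at least $0.9$. Then there is a set $H$ with $|H|\le q$ and $\sum_{x\notin H}|w_x|\le24\sqrt q$.*

*Proof.* We may assume $q<|\mathcal X|$. Let $H$ index $q$ entries of $w$ of largest absolute value. Put $\sigma^2=\sum_{x\notin H}w_x^2$ and $\tau=\sum_{x\notin H}|w_x|$.

First draw $v$ uniformly, and condition on the algorithm's coins and observations. Its error $E$ is a constant plus a weighted sum of independent signs, with variance at least $\sigma^2$. Expanding the fourth power gives $\mathbb EE^4\le3(\mathbb EE^2)^2$. If $\sigma^2\ge4$, the Paley–Zygmund inequality [4] gives $\Pr[|E|>1]\ge3/16$, a contradiction. Hence $\sigma^2<4$.

Next put $\beta=1/(3\sqrt q)$, and consider two distributions on $v$. In both, $v=1$ on $H$ and the other entries are independent. Their means are $\beta\operatorname{sgn}w_x$ in the first distribution and $-\beta\operatorname{sgn}w_x$ in the second. With $a=\sum_{x\in H}w_x$, the target $\langle w,v\rangle$ has mean $a\pm\beta\tau$ and variance below $4$. It is therefore within $7$ of its mean with probability above $0.9$.

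If $\beta\tau>8$, comparing the output with $a$ identifies the distribution with probability at least $0.8$. The two transcripts then have total variation distance at least $0.6$. But their relative entropy is at most
$$
q\beta\ln\frac{1+\beta}{1-\beta}\le3q\beta^2=\frac13.
$$
By Pinsker's inequality [2], their distance is at most $1/\sqrt6<0.6$. Hence $\tau\le8/\beta=24\sqrt q$. ∎
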